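\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{On the number of nonlinearities required for annular settling\\ of generalized Persidskii systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many scalar nonlinearities a generalized Persidskii system needs in order to carry a given annulus of $\R^n$ into an arbitrarily thin one, in a prescribed time and despite a bounded input. The linear part and the size of the weights are unrestricted. We prove that the single nonlinearity $\nu/(1+\nu^2)$ suffices in every dimension. For recurrent networks with the softplus activation and with biases, the least number of neurons is one if $n$ is even and two if $n$ is odd. Two hyperbolic tangent neurons without biases suffice for every $n$. In contrast, when the target lies in the interior of the initial annulus, at least $n$ nonlinearities are necessary if the weights are symmetric or if the target is forward invariant.
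\end{abstract}

\section{Introduction}

Many requirements on a dynamical system bound its state over a finite time interval. They are the subject of short-time stability \cite{Dorato} and of its annular version \cite{Amato}, in which the norm of the state is also bounded from below. Motivated by classification with recurrent neural networks, Mei, Efimov and Ushirobira \cite{Mei} introduced \emph{annular settling} (AS): all trajectories issued from one annulus must lie in another at a given time $T$. They gave sufficient conditions for AS of generalized Persidskii systems \cite{Persidskii,Efimov}, and considered networks with fifty neurons in dimensions $2$ and $10$.

In this work, we ask how many neurons annular settling actually requires. A system that takes a thick annulus into a thin one normalizes its state. The time-$T$ map is a homeomorphism fixing the origin, so the trajectories cannot be gathered near a point of the target: their endpoints must still surround the origin. Each neuron sees only one linear form of the state, so one might expect the number of neurons to grow with the dimension and with the accuracy. For the usual smooth activations, it grows with neither.

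Earlier results do not give such a count. The universal approximation theorem for recurrent networks \cite{Funahashi} leaves the number of neurons unspecified. The narrow networks of \cite{Ruiz} have time-varying weights. For constant weights, the width bounds of \cite{Alvarez,Liu} concern the interpolation of finitely many points and depend on the data. In the plane, the van der Pol oscillator produces a nearly circular attractor with one nonlinearity. Its extensions to higher dimensions in \cite{Stan} produce limit cycles, while the invariant sphere theorem \cite{Field} produces a hypersurface whose shape is not prescribed. Energy control laws \cite{Fradkov,Yi} do select a level set, but they feed back the energy itself, which is not a function of one linear form. The closest idea to ours is the stabilization of linear systems by a large skew-symmetric term \cite{Crauel}. We borrow this device and combine it with classical averaging \cite{Sanders}.

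The contributions are listed below. Throughout, the linear part is a free design parameter, the weights may be large, and no states are added.
\begin{itemize}
\item One nonlinearity $\nu/(1+\nu^2)$ achieves AS for any two annuli in any dimension (Theorem~\ref{thm:one}).
\item For smooth convex activations such as softplus, with biases allowed, the least number of neurons that serves all pairs of annuli is one in even dimensions and two in odd dimensions. For $\tanh$, two unbiased neurons always suffice, and one biased neuron suffices in even dimensions (Theorem~\ref{thm:net}).
\item If the target is interior to the initial annulus, then $n$ nonlinearities are necessary for systems with a strictly decreasing energy of Lur'e--Postnikov type, and for systems that leave the target invariant (Theorem~\ref{thm:lower}).
\end{itemize}

The paper is arranged as follows. Section~\ref{sec:prelim} contains the definitions and two lemmas, and Section~\ref{sec:problem} poses the problem. Upper and lower bounds for generalized Persidskii systems are given in Section~\ref{sec:cond}. Networks with a prescribed activation are treated in Section~\ref{sec:rnn}. The constructions are verified in the appendices.

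\section*{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $S=S(x)=\|x\|^2$, and $\|u\|_\infty$ is the essential supremum of $\|u(t)\|$.
\item $B(\delta)=\{x\in\R^n:\|x\|\le\delta\}$ and $R(\delta_1,\delta_2)=\{x\in\R^n:\delta_1\le\|x\|\le\delta_2\}$.
\item For $0<\mu\le1/5$, $K_\mu=\{x:\mu\le S\le1/\mu\}$ and $K_\mu'=\{x\in K_\mu:|S-1|\ge\mu\}$.
\item $\nabla V F$ is the derivative of a function $V$ along a vector field $F$.
\item $\deg(F,B)$ is the Brouwer degree of $F$ on a ball $B$ with respect to the value $0$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Let $F:\R^n\to\R^n$ be locally Lipschitz, and let $x(t,x_0,u)$ be the solution of
\begin{equation}\label{eq:gen}
\dot x=F(x)+u,\qquad x(0)=x_0.
\end{equation}
A \emph{specification} is a tuple $\Sigma=(T,\epsilon_1,\epsilon_2,\gamma,\delta_1,\delta_2)$ with $T>0$, $\gamma\ge0$, $0<\epsilon_1<\epsilon_2$ and $0<\delta_1<\delta_2$. It is \emph{nested} if $\epsilon_1<\delta_1<\delta_2<\epsilon_2$.

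\begin{defn}[\cite{Mei}]
System \eqref{eq:gen} is \emph{annular settled} (AS) with respect to $\Sigma$ if
\[
x_0\in R(\epsilon_1,\epsilon_2),\ \|u\|_\infty\le\gamma\quad\Rightarrow\quad x(T,x_0,u)\in R(\delta_1,\delta_2).
\]
\end{defn}

If the last inclusion holds at all times $t\ge T$, we call the system \emph{persistently AS}. This stronger property will be obtained from the following notion.

\begin{defn}
A continuous vector field $F$ is \emph{$\mu$-normalizing} if there is $V\in C^1(\R^n)$, called a \emph{certificate}, such that
\[
|V-S|<\mu\ \text{ on }K_\mu,\qquad (1-S)\,\nabla VF>0\ \text{ on }K_\mu'.
\]
\end{defn}

By compactness, a certificate of $F$ remains valid for all fields uniformly close enough to $F$ on $K_\mu$.

\begin{lem}\label{lem:settle}
Let $\Sigma$ be a specification and $r=(\delta_1+\delta_2)/2$. There is $\mu>0$, depending only on the four radii, such that for every locally Lipschitz $\mu$-normalizing field $F$, the system $\dot x=\lambda rF(x/r)+u$ is persistently AS with respect to $\Sigma$ for all large $\lambda$.
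\end{lem}

\begin{proof}
After dividing $x$, $u$ and the radii by $r$, we may assume $r=1$. Take $\mu\le1/5$ with
\[
4\mu\le\epsilon_1^2,\qquad \epsilon_2^2\le1/\mu-3\mu,\qquad \delta_1^2\le1-3\mu,\qquad 1+3\mu\le\delta_2^2.
\]
Let $V$ be a certificate, and put $I=[1-2\mu,1+2\mu]\subset I_0=[3\mu,1/\mu-2\mu]$. For large $\lambda$ and $\|u\|\le\gamma$, the derivative $\nabla V(\lambda F+u)$ has on $K_\mu'$ the sign of $1-S$ and modulus at least $1/(\mu T)$. If $x\in K_\mu$ and $V(x)\notin I$, then $x\in K_\mu'$, and $1-V$ has the sign of $1-S$. Hence, while $x(t)\in K_\mu$, the distance from $V(x(t))$ to $I$ decreases at rate at least $1/(\mu T)$ until it vanishes, and then it stays zero.

Since $V(x_0)\in I_0$, the value $V(x(t))$ stays in $I_0$. Thus $2\mu<S<1/\mu-\mu$, and the solution never leaves $K_\mu$. The initial distance to $I$ is less than $1/\mu$. So for $t\ge T$ we have $V\in I$ and $|S-1|<3\mu$.
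\end{proof}

For a skew-symmetric matrix $J$, the \emph{average} of a continuous field $F$ is
\[
\bar F(x)=\lim_{\ell\to\infty}\frac1\ell\int_0^\ell e^{-Jt}F(e^{Jt}x)\,dt.
\]
By the Kronecker--Weyl theorem, the limit exists and equals the Haar average over the closure of $\{e^{Jt}:t\in\R\}$. The average $\bar g$ of a scalar function $g$ is the mean of $g(e^{Jt}x)$.

\begin{lem}\label{lem:avg}
If $\bar F$ is $\mu$-normalizing, with a certificate $V$ invariant under $e^{Jt}$, then $\Omega Jx+F(x)$ is $\mu$-normalizing for all large $\Omega$.
\end{lem}

\begin{proof}
Let $g=\nabla VF$. The invariance of $V$ gives $\nabla VJx=0$ and $\bar g=\nabla V\bar F$. Let $c=\min_{K_\mu'}|\bar g|>0$, and choose a polynomial $\psi$ with $|\psi-g|\le c/4$ on $K_\mu$. Then $|\bar\psi-\bar g|\le c/4$ on $K_\mu$ as well.

On polynomials of bounded degree, the operator $W\mapsto\nabla WJx$ is skew-adjoint in $L^2(B(1))$, and averaging is the projection onto its kernel along its range. So there is a polynomial $W$ with $\nabla WJx=\bar\psi-\psi$. Then
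\[
\nabla(V+W/\Omega)\,(\Omega Jx+F)=g-\psi+\bar\psi+\Omega^{-1}\nabla WF,
\]
which differs from $\bar g$ on $K_\mu$ by at most $c/2+O(1/\Omega)$. Hence $V+W/\Omega$ is a certificate for large $\Omega$.
\end{proof}

\section{Problem Statement}\label{sec:problem}

Listing the scalar nonlinearities one by one, a generalized Persidskii system reads
\begin{equation}\label{eq:per}
\dot x=A_0x+\sum_{j=1}^N a_jf_j(h_j^\top x)+u,
\end{equation}
where $A_0\in\R^{n\times n}$, $a_j,h_j\in\R^n$ and $f_j:\R\to\R$. In the notation of \cite{Mei}, $N=k_1+\dots+k_M$.

\begin{assum}\label{as}
Each $f_j$ is globally Lipschitz, and $f_j(0)=0$.
\end{assum}

The sector condition $\nu f_j(\nu)>0$ for $\nu\ne0$, imposed in \cite{Mei}, is then no further restriction. It is obtained by adding a large linear function to $f_j$ and compensating in $A_0$. The condition $f_j(0)=0$ is essential: with a free constant term, a linear contraction to one point of the target would be AS.

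The problem is to find the least $N$ for which \eqref{eq:per} can be made AS with respect to a given $\Sigma$. The nested case is the one of main interest. There, $N=0$ is impossible, because for a linear flow AS implies $\delta_2/\delta_1\ge\epsilon_2/\epsilon_1$.

The obvious candidate $\dot x=x-\|x\|^2x$ takes at least $n(n+1)/2$ cubic nonlinearities. Indeed, the first derivatives of the components of $\|x\|^2x$ span all quadratic forms, and they must lie in the span of the $(h_j^\top x)^2$.

\begin{rem}
Nested specifications are outside the scope of the AS test in \cite[Corollary~2]{Mei}. That test rests on two positive definite, radially unbounded functions satisfying $\dot{\underline V}\ge\beta_1\underline V$ and $\dot{\overline V}\le\beta_2\overline V$ on $\R^n$ for $u=0$. It needs $\beta_1>0$ when $\epsilon_1<\delta_1$, and $\beta_2<0$ when $\delta_2<\epsilon_2$. Every nonzero solution would then both diverge and tend to zero.
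\end{rem}

\section{Settling conditions}\label{sec:cond}

This section gives the least $N$ when the nonlinearity may be chosen, and then the obstructions that arise under additional requirements.

\begin{thm}\label{thm:one}
Let $n\ge1$ and a specification $\Sigma$ be given, and put $r=(\delta_1+\delta_2)/2$. There exist a skew-symmetric matrix $J$, a vector $h\in\R^n$ and $\Omega,\lambda>0$ such that
\begin{equation}\label{eq:one}
\dot x=\lambda\Big(\Omega Jx-x+r^2h\,\frac{h^\top x}{1+(h^\top x)^2}\Big)+u
\end{equation}
is persistently AS with respect to $\Sigma$. In particular, the least $N$ equals $1$ for every nested specification.
\end{thm}

The proof, given in Appendix~A, is an energy balance. The nonlinearity supplies the power $\lambda r^2\nu^2/(1+\nu^2)$, where $\nu=h^\top x$. For large $h$, this power is almost constant outside a thin slab. The rotation does no work, but it makes every trajectory spend most of its time outside the slab. On average, therefore, $\dot S\approx2\lambda(r^2-S)$.

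The next theorem shows that the rotation in \eqref{eq:one} cannot be dispensed with, and that the shape of the nonlinearity matters.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{as} hold, and let \eqref{eq:per} be AS with respect to a nested specification.
\begin{enumerate}
\item Suppose that a function
\[
V(x)=x^\top Px+\sum_{j=1}^N\Phi_j(h_j^\top x),\qquad P=P^\top,\quad \Phi_j\in C(\R),
\]
strictly decreases along every nonconstant solution with $u=0$. Then $N\ge n$.
\item If $R(\delta_1,\delta_2)$ is forward invariant for $u=0$, then $N\ge n$.
\item If $N=1$ and $f_1$ is convex, then $n$ is even.
\end{enumerate}
\end{thm}

\begin{proof}
Let $F$ be the unforced field and $\phi_t$ its flow, which is defined for all $t$ and fixes $0$. The map $\phi_T$ is open, so $\|\phi_T\|$ attains its maximum over $B(\epsilon_2)$ on the boundary. The set $\phi_{-T}(B(\epsilon_1))$ is connected, contains $0$, and by AS misses the sphere of radius $\epsilon_1$. Hence
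\begin{equation}\label{eq:balls}
\phi_T(B(\epsilon_2))\subset\inte B(\epsilon_2),\qquad \phi_{-T}(B(\epsilon_1))\subset\inte B(\epsilon_1).
\end{equation}
For the first two parts, suppose that $N<n$, and take a unit vector $v$ orthogonal to all $h_j$.

\emph{Part 1.} Let $x_-$ minimize $V$ on $R(\epsilon_1,\epsilon_2)$. Since $\phi_T(x_-)\in R(\delta_1,\delta_2)$, the strict decrease of $V$ forces $x_-=\phi_T(x_-)$. Thus $x_-$ is an interior minimum. For every $x$, the function $s\mapsto V(x+sv)$ is a polynomial of degree at most two whose $s^2$-coefficient is $v^\top Pv$. Hence $v^\top Pv\ge0$, and $V$ is convex along all lines parallel to $v$. So $V$ attains its maximum over $B(\epsilon_1)$ at a boundary point $x_+$. By \eqref{eq:balls}, $\phi_{-T}(x_+)$ is a different point of $B(\epsilon_1)$, and $V$ is larger there. This is a contradiction.

\emph{Part 2.} The function $G(x)=x^\top F(x)$ is nonnegative for $\|x\|=\delta_1$ and nonpositive for $\|x\|=\delta_2$. As $G(sv)=s^2v^\top A_0v$, we get $v^\top A_0v=0$. Consequently, $s\mapsto G(x+sv)$ is affine for every $x$. Let $x\perp v$ and $\|x\|<\delta_1$. This affine function is nonnegative at $s=\pm(\delta_1^2-\|x\|^2)^{1/2}$ and nonpositive at $s=\pm(\delta_2^2-\|x\|^2)^{1/2}$, so it vanishes identically. Thus $G=0$ on $\inte B(\delta_1)$. A solution with $\|x_0\|=\epsilon_1$ then keeps its norm, contrary to AS.

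\emph{Part 3.} We use the classical comparison of a field with its translation operator \cite{Kras}. No $x\in\partial B(\epsilon_2)$ satisfies $\phi_t(x)=x$ with $t>0$. Otherwise the points $\phi_{kT}(x)$, $k\ge1$, would come arbitrarily close to $x$, whereas they lie in the compact set $\phi_T(B(\epsilon_2))\subset\inte B(\epsilon_2)$. So $(x-\phi_t(x))/t$, $0\le t\le T$, is a homotopy from $-F$ to $(x-\phi_T(x))/T$ without zeros on the boundary. The latter map has degree $1$ by \eqref{eq:balls}. The same argument in reverse time applies to $B(\epsilon_1)$, and we obtain
\begin{equation}\label{eq:deg}
\deg(F,B(\epsilon_2))=(-1)^n,\qquad \deg(F,B(\epsilon_1))=1.
\end{equation}

These degrees survive small uniform perturbations of $F$ on $B(\epsilon_2)$. We may therefore assume that $A_0$ is invertible and that $f_1$ is smooth and strictly convex, with $f_1(0)=0$. A zero $x$ of $F$ is determined by $\nu=h_1^\top x$ through $x=-A_0^{-1}a_1f_1(\nu)$, and it satisfies
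\[
\psi(\nu):=\nu+h_1^\top A_0^{-1}a_1f_1(\nu)=0,\qquad \det DF(x)=\psi'(\nu)\det A_0.
\]
The function $\psi$ is strictly convex, strictly concave, or the identity. So it has at most one nonzero root, and such a root is simple. The two degrees in \eqref{eq:deg} thus differ by at most $1$, which excludes odd $n$.
\end{proof}

\begin{cor}
Let Assumption~\ref{as} hold, and let \eqref{eq:per} have symmetric weights, that is, $A_0=A_0^\top$ and $a_j=c_jh_j$ with $c_j\in\R$. If it is AS with respect to a nested specification, then $N\ge n$.
\end{cor}

\begin{proof}
The unforced field is the negative gradient of $V=-\frac12x^\top A_0x-\sum_jc_j\int_0^{h_j^\top x}f_j(\nu)d\nu$, the analogue of Hopfield's energy \cite{Hopfield}. Part~1 applies.
\end{proof}

\begin{rem}
The bound in Part~1 is attained when $\delta_2>\sqrt n\,\delta_1$. Take $\delta_1<b<\delta_2/\sqrt n$ and $\dot x_j=\lambda(b\tanh(Lx_j)-x_j)+u_j$. As $L\to\infty$, $x^\top F/\lambda$ tends uniformly to $b\sum_j|x_j|-S$, which is positive on $R(\epsilon_1,\delta_1)$ and negative on $R(\delta_2,\epsilon_2)$. It remains to take $L$, and then $\lambda$, large.

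For $n\ge2$, the bound in Part~2 is sharp up to a factor of two for every nested specification: see Remark~\ref{rem:inv} in Appendix~A.
\end{rem}

\section{Application to Recurrent Neural Networks}\label{sec:rnn}

In a network, the nonlinearity is prescribed. For a globally Lipschitz activation $\sigma:\R\to\R$, a \emph{$\sigma$-network with $N$ neurons} is
\begin{equation}\label{eq:net}
\dot x=A_0x+\sum_{j=1}^Na_j\big(\sigma(h_j^\top x+\theta_j)-\sigma(\theta_j)\big)+u.
\end{equation}
It satisfies Assumption~\ref{as}. With zero biases $\theta_j$ and $\sigma(0)=0$, it is the network studied in \cite{Mei}. Let $N_\sigma(n)$ be the least $N$ such that, for every specification, some $\sigma$-network on $\R^n$ with $N$ neurons is AS.

\begin{thm}\label{thm:net}
Let $\sigma$ be globally Lipschitz.
\begin{enumerate}
\item If $n$ is even and $\sigma''(\theta)$ exists and is nonzero for some $\theta$, then $N_\sigma(n)=1$.
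\item If $n$ is odd and $\sigma$ is $C^3$ with $\sigma'''\not\equiv0$ on some open interval, then $N_\sigma(n)\le2$. If $\sigma$ is moreover convex on $\R$, then $N_\sigma(n)=2$.
\item If $\sigma'''(0)$ exists and $\sigma''(0)=0\ne\sigma'''(0)$, then two neurons with zero biases suffice for every $n$ and every specification.
\end{enumerate}
In each case the networks can be chosen persistently AS.
\end{thm}

The proof is given in Appendix~B. The idea behind Part~1 is that the square of a sum of fast oscillations has a mean proportional to their total energy. This mean slightly displaces one slower oscillator. Through the same neuron, the displacement then changes the damping of all the fast oscillators equally.

\begin{cor}
For the softplus activation $\sigma(\nu)=\ln(1+e^\nu)$,
\[
N_\sigma(n)=\begin{cases}1,&\text{if $n$ is even},\\ 2,&\text{if $n$ is odd}.\end{cases}
\]
For $\tanh$ and the logistic sigmoid, $N_\sigma(n)=1$ if $n$ is even, and two unbiased neurons suffice for every $n$.
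\end{cor}

\begin{proof}
All three functions are Lipschitz, analytic and not polynomial. Softplus is convex, and the other two satisfy the hypothesis of Part~3.
\end{proof}

The rectified linear unit is not covered by Theorem~\ref{thm:net}, but its count is also independent of the dimension.

\begin{cor}
Let $\sigma(\nu)=\max\{\nu,0\}$. For every specification there is $N$, depending only on the four radii, such that in every dimension some $\sigma$-network with $N$ neurons is persistently AS.
\end{cor}

\begin{proof}
The construction in Appendix~A works for every Lipschitz $f$ satisfying \eqref{eq:close}, a condition that depends only on the radii. It is met by a compactly supported continuous piecewise linear $f$ with finitely many pieces and $f(0)=0$. Such an $f$ is a finite linear combination of functions $\sigma(\cdot+\theta)-\sigma(\theta)$.
\end{proof}

\subsection{Explicit example}

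\begin{exmp}
Let $n=10$, the larger of the two dimensions considered in \cite{Mei}, and let $\delta_1+\delta_2=2$. Write $x=(q,p,z_1,\dots,z_4)\in\R^2\times\C^4$ and
\[
y=q+\frac1{\sqrt2}\sum_{k=1}^4\re z_k,\qquad g=\frac8{\kappa^2}\Big(\ln\frac{1+e^{\kappa y}}2-\frac{\kappa y}2\Big).
\]
Let $F$ be the field
\[
\dot q=\Lambda^2p+\tfrac14q-\Lambda g,\qquad \dot p=-\Lambda^2q+\tfrac14p+\Lambda g,\qquad \dot z_k=\big(\tfrac14+\ii(2k-1)\Omega\big)z_k-\sqrt2\Lambda g.
\]
Then $\dot x=\lambda F(x)+u$ has a single softplus neuron and no bias, and $g\to y^2$ as $\kappa\to0$. By Appendix~B, it is persistently AS with respect to the given specification once $\Lambda$, $\Omega$, $1/\kappa$ and $\lambda$ are taken large enough, in this order.
\end{exmp}

\section{Conclusion}

With a free linear part and unrestricted weights, annular settling was shown to require only one nonlinearity in every dimension. For softplus networks, the exact number of neurons is one or two according to the parity of the dimension. For nested specifications, symmetric weights or an invariant target raise the number to at least $n$. Three questions are not settled here: whether one $\tanh$ neuron suffices in all odd dimensions, whether the number of rectified linear units can be made independent of the radii, and how large the weights must be.

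\section*{Appendix A. Proof of Theorem~\ref{thm:one}}

Both appendices use the following coordinates. The state consists of $d\in\{0,1,2\}$ real coordinates and of $z\in\C^m$, where $n=d+2m$ and $m\ge0$. The matrix $J$ annihilates the real coordinates and multiplies $z_k$ by $\ii\omega_k$, with distinct $\omega_k>0$. Put
\[
w=\sum_{k=1}^m\re z_k,\qquad \zeta=\sum_{k=1}^m|z_k|^2,
\]
and let $\av g_\omega$ be the time average of $e^{-\ii\omega t}g(e^{Jt}x)$. In passing from $F$ to $\bar F$, a term $g$ becomes $\av g_0$ in the equation of a real coordinate, and $\av g_{\omega_k}$ in the equation of $z_k$. Since $w(e^{Jt}x)=\frac12\sum_k(z_ke^{\ii\omega_kt}+\bar z_ke^{-\ii\omega_kt})$,
\begin{equation}\label{eq:m1}
\av w_0=0,\qquad \av{w^2}_0=\zeta/2,\qquad \av w_{\omega_k}=z_k/2.
\end{equation}

\begin{proof}
For odd $n$, use one real coordinate $\xi$. For even $n$, use none and set $\xi=0$. Choose the $\omega_k$ linearly independent over $\mathbb Q$, and define $b\in\R^n$ by $b^\top x=y:=\xi+w$. Let $\mu$ be given by Lemma~\ref{lem:settle}. We first find $\tau>0$, depending only on $\mu$, such that
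\begin{equation}\label{eq:small}
D(x):=\Big\langle\frac{\tau^2}{\tau^2+y^2}\Big\rangle_0<\frac\mu2\qquad\text{whenever }S\ge\mu.
\end{equation}

By the Kronecker--Weyl theorem, $\av\cdot_0$ is the expectation for $w=\sum_k|z_k|\cos\vartheta_k$, with independent uniform angles $\vartheta_k$. The characteristic function $\varphi$ of $\cos\vartheta_k$ is the Bessel function of order zero. It satisfies $\varphi(s)=1-s^2/4+O(s^4)$ near $0$, $|\varphi(s)|<1$ for $s\ne0$, and $\varphi(s)=O(|s|^{-1/2})$ at infinity. Hence $|\varphi(s)|\le(1+cs^2)^{-1/4}$ for an absolute constant $c>0$, and
\[
|\av{\cos sy}_0|\le\prod_k(1+c|z_k|^2s^2)^{-1/4}\le(1+c\zeta s^2)^{-1/4}.
\]
Let $\tau\le\mu/2$. If $\zeta\ge\tau$, the identity $\tau^2/(\tau^2+y^2)=\tau\int_0^\infty e^{-\tau s}\cos(sy)\,ds$ gives
\[
D\le\tau(c\zeta)^{-1/4}\int_0^\infty e^{-\tau s}s^{-1/2}ds\le\sqrt\pi\,(\tau/c)^{1/4}.
\]
If $\zeta<\tau$, then $\xi^2\ge\mu/2$. By Chebyshev's inequality, $|w|>|\xi|/2$ has probability at most $4\tau/\mu$, and otherwise $y^2\ge\mu/8$. So $D\le(4\tau+8\tau^2)/\mu$. Both bounds tend to zero with $\tau$, independently of $n$, and \eqref{eq:small} follows.

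Now let $f$ be any Lipschitz function with
\begin{equation}\label{eq:close}
\sup_{\nu\in\R}\Big|f(\nu)-\frac\nu{\tau^2+\nu^2}\Big|\le\frac{\mu^{3/2}}2,
\end{equation}
and let $F(x)=-x+bf(y)$. Then $\nabla S\bar F=2(\av{yf(y)}_0-S)$. On $K_\mu$ we have $\av{y^2}_0\le S\le1/\mu$, so
\[
|\av{yf(y)}_0-1|\le D+\tfrac12\mu^{3/2}\av{|y|}_0<\mu.
\]
Thus $S$ is a certificate of $\bar F$. By Lemmas~\ref{lem:avg} and~\ref{lem:settle}, the system $\dot x=\lambda(\Omega Jx+rF(x/r))+u$ is persistently AS if $\Omega$, and then $\lambda$, is large. For $f(\nu)=\nu/(\tau^2+\nu^2)$, this is \eqref{eq:one} with $h=b/(r\tau)$.
\end{proof}

\begin{rem}\label{rem:inv}
For $n\ge2$, AS with an invariant target can be achieved with $2n-2$ nonlinearities. Take orthonormal coordinates with $x_1=b^\top x/\|b\|$, and the speed-gradient field \cite{Fradkov} $F=x_1(1-S)e_1$. Then $\nabla S\bar F=2\av{x_1^2}_0(1-S)$ and $\av{x_1^2}_0>0$ for $x\ne0$, so both lemmas apply. For the field $\Omega Jx+F$, the exact equation $\dot S=2x_1^2(1-S)$ makes the rescaled target invariant. Finally, with $s^2=(n-1)/3$,
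\[
2(n-1)\,x_1S=\sum_{j=2}^n\big[(x_1+sx_j)^3+(x_1-sx_j)^3\big].
\]
Continuing the cubes linearly outside a large interval ensures Assumption~\ref{as} and does not change $F$ on $K_\mu$.
\end{rem}

\section*{Appendix B. Proof of Theorem~\ref{thm:net}}

\begin{proof}
The lower bounds follow from Section~\ref{sec:problem} and from Part~3 of Theorem~\ref{thm:lower}. For the upper bounds, call a field \emph{$N$-realizable} if it is a locally uniform limit of unforced fields \eqref{eq:net} with $N$ neurons. The class \eqref{eq:net} is closed under addition of a linear field and under $F\mapsto\lambda rF(\cdot/r)$, with the biases unchanged. Moreover, being $\mu$-normalizing is an open property. By Lemmas~\ref{lem:settle} and~\ref{lem:avg}, it therefore suffices to find, for each $\mu$, an $N$-realizable field whose average is $\mu$-normalizing with an invariant certificate.

As is usual in network approximation \cite{Pinkus}, powers are extracted from $\sigma$ by Taylor's formula. The function
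\[
\sigma_\kappa(\nu)=\sigma(\theta+\kappa\nu)-\sigma(\theta)-\kappa\sigma'(\theta)\nu
\]
costs one neuron, since its linear term is absorbed in $A_0$. Write $s_2=\sigma''(\theta)/2$ and, when it exists, $s_3=\sigma'''(\theta)/6$. If no frequency is a sum of two frequencies, equal or not, then in addition to \eqref{eq:m1},
\begin{equation}\label{eq:m2}
\av{w^3}_0=0,\qquad \av{w^2}_{\omega_k}=0.
\end{equation}
In Parts 1 and 2 we take $\omega_k=2k-1$, so \eqref{eq:m2} holds.

\medskip
\emph{Part 1.} As $\kappa\to0$, $\sigma_\kappa(\nu)/(s_2\kappa^2)\to\nu^2$ locally uniformly. Use two real coordinates $q,p$ and put $y=q+w/\sqrt2$. For $\Lambda>0$, the field
\[
\dot q=\Lambda^2p+\tfrac14q-\Lambda y^2,\qquad \dot p=-\Lambda^2q+\tfrac14p+\Lambda y^2,\qquad \dot z_k=\tfrac14z_k-\sqrt2\Lambda y^2
\]
is $1$-realizable. We have $\av{y^2}_0=q^2+\zeta/4$ and $\av{y^2}_{\omega_k}=qz_k/\sqrt2$. So the averaged field acts on functions of $(q,p,\zeta)$ as $\Lambda^2L_0+\Lambda L_1+L_2$, where
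\[
L_0=p\partial_q-q\partial_p,\qquad L_1=\big(q^2+\tfrac14\zeta\big)(\partial_p-\partial_q)-2q\zeta\partial_\zeta,\qquad L_2=\tfrac14(q\partial_q+p\partial_p)+\tfrac12\zeta\partial_\zeta.
\]
Here $S=q^2+p^2+\zeta$, $L_0S=0$ and $L_2S=S/2$. Set
\[
V_1=-2pq^2-\tfrac43p^3-\tfrac23q^3-\tfrac12(5p+q)\zeta,\qquad V_2=-q^4-3q^2\zeta-\tfrac12pq(p^2-q^2).
\]
Differentiation gives
\begin{align*}
L_1S&=2pq^2-2q^3+\tfrac12p\zeta-\tfrac52q\zeta=-L_0V_1,\\
L_1V_1&=4pq^3+6pq\zeta-4p^2q^2-(p^2+q^2)\zeta-\tfrac12\zeta^2,\\
L_0V_2&=-4pq^3-6pq\zeta-\tfrac12(p^4-6p^2q^2+q^4).
\end{align*}
The last two lines add up to $-S^2/2$. Hence the invariant function $V=S+V_1/\Lambda+V_2/\Lambda^2$ satisfies
\[
(\Lambda^2L_0+\Lambda L_1+L_2)V=\tfrac12S(1-S)+O(1/\Lambda)
\]
uniformly on $K_\mu$. It is a certificate for large $\Lambda$.

\medskip
\emph{Part 2.} On a subinterval where $\sigma'''\ne0$, the function $\sigma''$ vanishes at most once. So we can choose $\theta$ with $s_2s_3\ne0$. With $\tau=s_3\kappa/s_2$,
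\[
g_\kappa(\nu):=\frac{\sigma_\kappa(\nu)}{s_3\kappa^3}=\frac{\nu^2}\tau+\nu^3+o(1)
\]
locally uniformly as $\kappa\to0$. For linear forms $y,y'$ and vectors $a,a'$, it follows that
\[
\big(\tfrac12a+\tau a'\big)g_\kappa(y+\tau y')-\tfrac12a\,g_\kappa(-y)\ \longrightarrow\ a(y^3+yy')+a'y^2.
\]
Use one real coordinate $\xi$, and put $\beta=\sqrt{2/3}$, $y=\xi+\beta w$ and $y'=2w/\beta$. The field
\[
\dot\xi=\xi-y^3-yy',\qquad \dot z_k=y^2/\beta
\]
is then $2$-realizable. By \eqref{eq:m1} and \eqref{eq:m2}, $\av{y^3}_0=\xi S$, $\av{yy'}_0=\zeta$ and $\av{y^2}_{\omega_k}=\beta\xi z_k$. The averaged system is
\[
\dot\xi=\xi(1-S)-\zeta,\qquad \dot z_k=\xi z_k,
\]
so that $\dot S=2\xi^2(1-S)$. For the invariant function $V=S-\eta\xi(1-S)$, we obtain
\[
\dot V=(1-S)\Big[2\xi^2+\eta\big(\zeta+2\xi^3-\xi(1-S)\big)\Big].
\]
The coefficient of $\eta$ is at least $\mu$ on $K_\mu\cap\{\xi=0\}$. By compactness, it is positive on $K_\mu\cap\{|\xi|\le\xi_0\}$ for some $\xi_0>0$. On the rest of $K_\mu$, the term $2\xi^2$ dominates when $\eta$ is small. So $V$ is a certificate for small $\eta>0$.

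\medskip
\emph{Part 3.} With $\theta=0$, $\sigma_\kappa(\nu)/(s_3\kappa^3)\to\nu^3$ locally uniformly, so each cube costs one unbiased neuron. Use one real coordinate $\xi$ if $n$ is odd. If $n$ is even, set $\xi=0$ and omit its equation.

Take $\omega_k=4^k$. There is no nontrivial integer relation $\sum_kn_k4^k=0$ with $\sum_k|n_k|\le4$: the first nonzero $n_k$ would be a multiple of $4$, and hence the only nonzero one. Therefore \eqref{eq:m2} holds, and only the monomials $z_kz_l\bar z_l$ contribute to $\av{w^3}_{\omega_k}$. They occur six times for $l\ne k$ and three times for $l=k$, so
\[
\av{w^3}_{\omega_k}=\tfrac38z_k(2\zeta-|z_k|^2).
\]
Choose $\rho>0$ with $2\rho^2<\mu^2$, and put $y_1=\xi+\sqrt2w$ and $y_2=\sum_l\rho^l\re z_l$. Then
\begin{gather*}
\av{y_1^3}_0=\xi(S+2\zeta),\qquad \av{y_1^3}_{\omega_k}=\tfrac{3\sqrt2}4z_k(2S-|z_k|^2),\\
\av{y_2^3}_{\omega_k}=\tfrac38\rho^{3k}z_k\Big(|z_k|^2+2\sum_{l\ne k}\rho^{2(l-k)}|z_l|^2\Big).
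\end{gather*}
The $2$-realizable field
\[
\dot\xi=\rho^{4m+2}(\xi-y_1^3),\qquad \dot z_k=\rho^{4k}\Big(z_k-\tfrac{\sqrt2}3y_1^3-\tfrac43\rho^{-3k}y_2^3\Big)
\]
thus has the average
\[
\dot\xi=\rho^{4m+2}\xi(1-S-2\zeta),\qquad \dot z_k=\rho^{4k}z_k\Big(1-S-\sum_{l\ne k}\rho^{2(l-k)}|z_l|^2\Big).
\]
Along the averaged field, $\frac12\dot S=Q(1-S)-E$, where
\[
Q=\rho^{4m+2}\xi^2+\sum_k\rho^{4k}|z_k|^2,\qquad E=2\sum_k|z_k|^2\Big(\rho^{4m+2}\xi^2+\sum_{l>k}\rho^{2k+2l}|z_l|^2\Big).
\]
The last bracket is at most $\rho^{4k+2}S$. Hence $0\le E\le2\rho^2SQ<\mu Q$ on $K_\mu$, and $S$ is a certificate.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Dorato} P.~Dorato, \emph{Short-time stability in linear time-varying systems}. Polytechnic Institute of Brooklyn, 1961.

\bibitem{Amato} F.~Amato, G.~De~Tommasi, A.~Mele, and A.~Pironti, ``New conditions for annular finite-time stability of linear systems,'' in \emph{Proc. 55th IEEE Conference on Decision and Control}, pp.~4925--4930, 2016.

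\bibitem{Mei} W.~Mei, D.~Efimov, and R.~Ushirobira, ``On annular short-time stability conditions for generalized Persidskii systems,'' arXiv:2204.07628, 2022.

\bibitem{Persidskii} S.~Persidskii, ``Concerning problem of absolute stability,'' \emph{Automation and Remote Control}, pp.~5--11, 1969.

\bibitem{Efimov} D.~Efimov and A.~Aleksandrov, ``On analysis of Persidskii systems and their implementations using LMIs,'' \emph{Automatica}, 2021.

\bibitem{Funahashi} K.~Funahashi and Y.~Nakamura, ``Approximation of dynamical systems by continuous time recurrent neural networks,'' \emph{Neural Networks}, vol.~6, pp.~801--806, 1993.

\bibitem{Ruiz} D.~Ruiz-Balet and E.~Zuazua, ``Neural ODE control for classification, approximation and transport,'' arXiv:2104.05278, 2021.

\bibitem{Alvarez} A.~\'Alvarez-L\'opez, A.~Hadj~Slimane, and E.~Zuazua, ``Interplay between depth and width for interpolation in neural ODEs,'' arXiv:2401.09902, 2024.

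\bibitem{Liu} Q.~Liu, Q.~L\"u, and E.~Zuazua, ``Autonomous flows: Exact finite interpolation and uniform approximation obstructions,'' arXiv:2609.14002, 2026.

\bibitem{Stan} G.-B. Stan and R.~Sepulchre, ``Analysis of interconnected oscillators by dissipativity theory,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, pp.~256--270, 2007.

\bibitem{Field} M.~Field, ``Equivariant bifurcation theory and symmetry breaking,'' \emph{Journal of Dynamics and Differential Equations}, vol.~1, pp.~369--421, 1989.

\bibitem{Fradkov} A.~L. Fradkov, ``Swinging control of nonlinear oscillations,'' \emph{International Journal of Control}, vol.~64, pp.~1189--1202, 1996.

\bibitem{Yi} B.~Yi, R.~Ortega, D.~Wu, and W.~Zhang, ``Orbital stabilization of nonlinear systems via Mexican sombrero energy shaping and pumping-and-damping injection,'' arXiv:1903.04070, 2019.

\bibitem{Crauel} H.~Crauel, T.~Damm, and A.~Ilchmann, ``Stabilization of linear systems by rotation,'' \emph{Journal of Differential Equations}, vol.~234, pp.~412--438, 2007.

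\bibitem{Sanders} J.~A. Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. Springer, 2007.

\bibitem{Kras} M.~A. Krasnosel'skii, \emph{The Operator of Translation Along the Trajectories of Differential Equations}. American Mathematical Society, 1968.

\bibitem{Hopfield} J.~J. Hopfield, ``Neurons with graded response have collective computational properties like those of two-state neurons,'' \emph{Proceedings of the National Academy of Sciences}, vol.~81, pp.~3088--3092, 1984.

\bibitem{Pinkus} A.~Pinkus, ``Approximation theory of the MLP model in neural networks,'' \emph{Acta Numerica}, vol.~8, pp.~143--195, 1999.

\end{thebibliography}

\end{document}
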